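\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\rmi}{\mathrm{i}}

\title{On barren plateaus and causal cones: the optimal variance bound and the size of typical gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational quantum circuit can be trained by gradient descent only if its gradient is large enough to be measured. For circuits made of local 2-designs, Uvarov and Biamonte gave a lower bound on the variance of a derivative. It decays exponentially with the depth, and as $3^{-m}$ with the width $m$ of the causal cone of each Pauli term. We find the optimal bound in terms of the width. The depth drops out and, when every qubit takes part in an entangling block, $3^{-m}$ becomes $(2/5)^m$, with equality for a staircase circuit. We then show that, up to a fixed power and polynomial factors, the variance bounds the gradient itself from below at almost all parameter values. This holds for every architecture and every local Hamiltonian, with universal blocks of bounded size that need not be 2-designs.
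\end{abstract}

\section{Introduction}

A variational quantum algorithm minimizes the energy of a state prepared by a parametrized circuit. If the circuit is sufficiently random, the gradient at a random starting point is exponentially small in the number of qubits. This effect is called a barren plateau \cite{mcclean,review}. Its onset depends on the cost function and on the layout of the circuit \cite{cerezo,pesah}.

Uvarov and Biamonte \cite{ub} proved a lower bound on the variance of a derivative that applies to any Hamiltonian and any layered arrangement of local 2-designs. Their bound is governed by the causal cones of the Pauli terms. It leaves two questions open. How small can the variance really be for a cone of given width? And does a large variance mean that the gradient is large at a typical point, for the blocks used in practice?

We answer both. First, we compute the exact minimum of the variance over all architectures with a given cone width. Second, we prove that an inverse polynomial variance in the 2-design model forces an inverse polynomial gradient with probability close to one. The second result needs only that each block can implement an arbitrary gate on its qubits.

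The rest of this section fixes notation, reviews earlier bounds and states the results. Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two main theorems. Section~\ref{sec:examples} gives the extremal circuits and shows the limits of the results, and Section~\ref{sec:concl} concludes.

\subsection{Basic definitions and notation}

\begin{definition}[Pauli strings]
A \emph{Pauli string} $h$ is an element of $\{\Id,X,Y,Z\}^{\otimes n}$. Its \emph{support} $\supp h$ is the set of qubits where it differs from $\Id$, and its \emph{locality} is $|\supp h|$. It is \emph{diagonal} if it contains only $\Id$ and $Z$.
\end{definition}

We use the norm $\|O\|^2=\Tr(O^\dagger O)/\Tr\Id$, in which Pauli strings are orthonormal. For a tuple of operators, the squared norms are added.

\begin{definition}[Ansatz]
An \emph{ansatz} is a product $U=G_q\cdots G_1$ of \emph{blocks}, where $G_t$ acts on a set of qubits $\Y_t$ and every qubit lies in some $\Y_t$. The sequence $(\Y_t)$ is the \emph{architecture}.
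\end{definition}

No geometry or layer structure is assumed. We differentiate with respect to the parameters of one block $G=G_k$, and write $\Y=\Y_k$ and $y=|\Y|$. For a Hamiltonian $H=\sum_i c_ih_i$ with distinct Pauli strings $h_i$ and real $c_i$, the cost is $E_H=\langle\mathbf 0|U^\dagger HU|\mathbf 0\rangle$.

\begin{definition}[Causal cone]
Put $C_q=\supp h$. If $\Y_t$ meets $C_t$, then $G_t$ belongs to the \emph{causal cone} of $h$ and $C_{t-1}=C_t\cup\Y_t$. Otherwise $C_{t-1}=C_t$. The \emph{width} of the cone is $m(h)=|C_0|$. A qubit of $C_0\setminus\Y$ is \emph{isolated} if only one-qubit blocks act on it, and $u(h)$ is the number of isolated qubits.
\end{definition}

We consider two kinds of blocks.

\begin{definition}[2-design model]
In the \emph{2-design model}, $G=G_Ae^{-\rmi\theta_aF}G_B$ with $F$ a nontrivial Pauli string on $\Y$. The unitaries $G_A$, $G_B$ and $G_t$ for $t\ne k$ are drawn from unitary 2-designs on their qubits, independently of each other and of $\theta_a$.
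\end{definition}

\begin{definition}[Universal block]
A block is \emph{universal} if it is a product of fixed unitaries and Pauli rotations $e^{-\rmi\theta P}$ on its qubits, each rotation with its own angle, and every unitary on these qubits is obtained up to a phase for some values of the angles.
\end{definition}

\begin{example}
The Cartan block \cite{kg} consists of $XX$, $YY$ and $ZZ$ rotations placed between two layers of one-qubit rotations $R_ZR_YR_Z$. It is universal and has 15 angles. The numerical tests in \cite{ub} show that it is not a 2-design when the angles are uniform.
\end{example}

\subsection{Barren plateaus}

In the 2-design model, put
\begin{equation}
K_y=\frac{2\cdot4^y}{4^y-1},\qquad v(h)=\frac{\Var\partial_aE_h}{K_y}.
\end{equation}
The number $v(h)$ depends only on the architecture, on $k$ and on $\supp h$ (Lemma~\ref{lem:walk}). It vanishes if $G$ is outside the causal cone of $h$.

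\begin{theorem}[Uvarov and Biamonte \cite{ub}]\label{thm:ub}
In the 2-design model, suppose that the blocks form $l$ layers, each covering all qubits, and that $G$ lies in layer $l_c$. Then
\begin{equation}
\Var\partial_aE_H\ge K_y\left(\frac34\right)^{l-l_c}\sum_ic_i^2\,3^{-m(h_i)},
\end{equation}
where the sum runs over the strings whose causal cone contains $G$.
\end{theorem}

Several general bounds have appeared since. For two-qubit blocks, Napp \cite{napp} showed that the variance of $E_h$ is at least $3^{-n}$ at every depth. This controls the norm of the whole gradient, but not the derivative in a prescribed block. Letcher, Woerner and Zoufal \cite{letcher} bounded the variance of the cost for circuits of Pauli rotations by averages over Clifford points. Zhang, Liu and Zhang \cite{zlz} bounded the variance of a prescribed derivative by an exponential in the length of a set of paths through the circuit. Their bound improves on Theorem~\ref{thm:ub} when short paths exist, but tends to zero as a brickwork circuit of fixed width gets deeper.

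These are all statements about second moments. Since $|\partial_aE_h|\le2$, a variance $V$ guarantees $|\partial_aE_h|\ge\sqrt{V/2}$ only with probability $V/8$; see \cite{noise} for a statement of this type. Bounds that hold with high probability are known for specially designed initializations \cite{init}. Closest to our second result is the work of Fefferman, Ghosh and Zhan \cite{fgz}. They proved an anti-concentration inequality for the Haar measure. From it they deduced that, in a circuit of Haar-random gates, an input qubit typically has influence at least inverse exponential in the depth on each output qubit in its light cone.

\subsection{Statement of main results}

\begin{theorem}\label{thm:cone}
In the 2-design model on any architecture, let $G$ belong to the causal cone of $h$, and write $m=m(h)$ and $u=u(h)$. Then
\begin{equation}\label{eq:cone}
v(h)\ge\frac{1}{2^y+1}\left(\frac25\right)^{m-y-u}3^{-u}.
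\end{equation}
For all $y\ge1$, $u\ge0$ and $m\ge y+u$, equality holds for some architecture and string. In particular, if $G$ is a two-qubit block and no qubit is isolated, then
\begin{equation}\label{eq:cone2}
\Var\partial_aE_H\ge\frac83\sum_ic_i^2\left(\frac25\right)^{m(h_i)},
\end{equation}
where the sum runs over the strings whose causal cone contains $G$.
\end{theorem}

The right-hand side of \eqref{eq:cone} is at least $3^{-m}$. So Theorem~\ref{thm:cone} implies Theorem~\ref{thm:ub} without the factor $(3/4)^{l-l_c}$.

For the second result, let all blocks be universal. We write $D_H$ for the vector of derivatives of $E_H$ with respect to the angles of $G$, and $|D_H|$ for its Euclidean norm. If $G=G_Ae^{-\rmi\theta_aF}G_B$, with $G_A$ and $G_B$ universal and $F$ nontrivial, then $D_H$ may also stand for the single derivative $\partial_aE_H$. The number $v(h)$ still refers to the 2-design model on the same architecture.

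\begin{theorem}\label{thm:typical}
On any architecture, let each block be universal with at most $b$ angles, and let the angles be independent and uniform on $[0,2\pi)$. Let $0<\delta<1$.
\begin{enumerate}
\item[(i)] For every Pauli string $h$, with probability at least $1-\delta$,
\begin{equation}
|D_h|\ge\delta^4\,v(h)^{28b}.
\end{equation}
\item[(ii)] Suppose that the last two gates on each qubit are a $Y$ rotation followed by a $Z$ rotation, as they are for Cartan blocks. If all terms of $H$ have locality at most $\kappa$, then with probability at least $1-\delta$,
\begin{equation}
|D_H|\ge\frac{\delta^4}{2(256n)^{2\kappa}}\,\max_i|c_i|\,v(h_i)^{28b}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Both parts also hold in the 2-design model with Haar-random unitaries, with $b$ depending only on the largest block size. Indeed, a Haar-random unitary keeps its law when it is followed by an independent universal block that ends in $Y$ and $Z$ rotations. We can then condition on the Haar-random unitaries and treat them as fixed gates.
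\end{remark}

Together, the two theorems give $|D_h|\ge\delta^4\,2^{-O(bm)}$ with probability $1-\delta$ for every block of the cone, at any depth. Theorem~\ref{thm:typical} applies equally to any other lower bound on the variance.

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:typical}(ii), fix $b$ and $\kappa$ and let $\sum_ic_i^2\le1$. If $\Var\partial_aE_H\ge1/\mathrm{poly}(n)$ in the 2-design model, then $|D_H|\ge1/\mathrm{poly}(n)$ with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
There are at most $(4n)^\kappa$ terms, so Lemma~\ref{lem:walk} gives an $i$ with $c_i^2v(h_i)\ge1/\mathrm{poly}(n)$. Since $|c_i|\le1$, we have $|c_i|v(h_i)^{28b}\ge(c_i^2v(h_i))^{28b}$. Take $\delta=1/n$.
\end{proof}

For Haar-random blocks and $D_H=\partial_aE_H$, the converse is Chebyshev's inequality. In that case the variance is inverse polynomial if and only if the typical derivative is. The corollary covers, for example, the circuits of finite or logarithmic local depth in \cite{zlz}, whose total depth can be linear in $n$.

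\section{Preliminaries}\label{sec:prelim}

\subsection{Idea of the proofs}

Second moments in the 2-design model are described by a random walk on Pauli strings \cite{hl,ub}. To prove Theorem~\ref{thm:cone}, we steer this walk towards $G$. This costs at worst a factor $4/5$ per qubit, however many blocks are crossed. For the blocks before $G$ we switch to a dual walk, which is the biased walk of Dalzell, Hunter-Jones and Brand\~ao \cite{dhb} that Napp \cite{napp} applied to barren plateaus. A reflection symmetry and a correlation inequality then reduce the estimate to one-qubit marginals.

For Theorem~\ref{thm:typical} we bound the negative moment $\E|D_h|^{-1/4}$. Replacing one random angle by its best value changes this moment by at most a factor 2. The task is thus to make the gradient large by choosing only $O(\log(1/v))$ blocks. We choose the blocks on the boundary of a narrow subcircuit. The subcircuit is found from the swap expansion used for purities \cite{zanardi}, in the spirit of the minimal cut picture of entanglement \cite{nrvh}. The idea of applying anti-concentration one gate at a time appears in \cite{fgz}, and a related one-gate estimate for variances appears in \cite{otoc}. Here we track a norm that the interior blocks conserve exactly, so that their number does not matter.

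\subsection{Unitary designs and the Pauli walk}

Let $V$ be drawn from a 2-design on $s$ qubits, and let $\sigma\ne\Id$ and $\sigma'$ be Pauli strings on these qubits. We use the standard identities (see \cite{ub})
\begin{equation}\label{eq:mix}
\E\,V^\dagger\sigma V=0,\qquad
\E\,(V^\dagger\sigma V)\otimes(V^\dagger\sigma'V)=\frac{\delta_{\sigma\sigma'}}{4^s-1}\sum_{\tau\ne\Id}\tau\otimes\tau .
\end{equation}

\begin{definition}[Pauli walk]
Let $\tau_1,\dots,\tau_q$ be independent, with $\tau_t$ uniform among the nontrivial strings on $\Y_t$, and let $R_t=\supp\tau_t$. Start from $P_q=h$. If $P_t$ is trivial on $\Y_t$, put $P_{t-1}=P_t$. Otherwise call $G_t$ \emph{active}, and obtain $P_{t-1}$ by replacing the substring of $P_t$ on $\Y_t$ with $\tau_t$. Write $S_t=\supp P_t$.
\end{definition}

The next lemma restates the calculation of \cite{ub} in this language.

\begin{lemma}\label{lem:walk}
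In the 2-design model, $\E\,\partial_aE_H=0$ and $\Var\partial_aE_H=K_y\sum_ic_i^2v(h_i)$. Moreover,
\begin{equation}\label{eq:walk}
v(h)=\Pr(G\text{ active},\ P_0\text{ diagonal})=\E\big[\mathbf 1(G\text{ active})\,3^{-|S_0|}\big],
\end{equation}
and $\E\,E_h^2=\E\,3^{-|S_0|}$.
\end{lemma}

\begin{proof}
Differentiation inserts the map $\rmi[F,\cdot\,]$ between the conjugations by $G_A$ and by $e^{-\rmi\theta_aF}G_B$, which is again a 2-design. The commutator contains only strings that are nontrivial on $\Y$, so the mean vanishes by \eqref{eq:mix}.

For the second moment, apply \eqref{eq:mix} to $h_i\otimes h_j$, block by block. If $i\ne j$, the strings differ on some qubit, and the term has vanished once we average a unitary acting on that qubit. If $i=j$, each block other than $G$ performs one step of the walk. At $G$, a string trivial on $\Y$ is annihilated. Any other string is made uniform and nontrivial on $\Y$. It then anticommutes with $F$ with probability $4^y/(2(4^y-1))$, in which case the two commutators give a factor 4, and it is made uniform again. This is one step of the walk multiplied by $K_y$.

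Finally, $\langle\mathbf 0|P_0|\mathbf 0\rangle^2$ is the indicator that $P_0$ is diagonal. Every nontrivial letter of $P_0$ comes from some $\tau_t$. Given all the $R_t$, these letters are independent and uniform in $\{X,Y,Z\}$, which gives the factor $3^{-|S_0|}$. The formula for $\E\,E_h^2$ follows in the same way, without the commutator.
\end{proof}

\subsection{Dual walk}

\begin{definition}[Dual walk]
Let $\Gamma_0$ contain each qubit with probability $1/3$, independently of the other qubits and of the $\tau_t$. Put $\Gamma_t=\Gamma_{t-1}\cup\Y_t$ if $R_t\subseteq\Gamma_{t-1}$, and $\Gamma_t=\Gamma_{t-1}\setminus\Y_t$ otherwise.
\end{definition}

If $|\Y_t|=s$ and $|\Gamma_{t-1}\cap\Y_t|=j$, the first case has probability $p_j=(4^j-1)/(4^s-1)$. A one-qubit block therefore leaves the set unchanged. Direct calculation gives
\begin{equation}\label{eq:p}
4^{s-j}p_j=1-p_{s-j},\qquad 4^{-j}(1-p_j)=p_{s-j}.
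\end{equation}
Part (a) below is a pathwise form of Theorem 1 of \cite{napp}. Part (b) expresses the symmetry between the identity and the swap.

\begin{proposition}\label{prop:dual}
For every $t$ the following hold.
\begin{enumerate}
\item[(a)] $S_t\subseteq\Gamma_t$ if and only if $S_0\subseteq\Gamma_0$.
\item[(b)] $4^{-|T^c|}\Pr(\Gamma_t=T)=2^{-n}\Pr(\Gamma_t=T^c)$ for every set of qubits $T$.
\item[(c)] $\Pr(\Gamma_t\cap(T\cup T')=\emptyset)\ge\Pr(\Gamma_t\cap T=\emptyset)\Pr(\Gamma_t\cap T'=\emptyset)$ for all $T,T'$.
\item[(d)] $\Pr(x\in\Gamma_t)\le1/(2^{|\Y_t|}+1)$ for $x\in\Y_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We compare $S_t\subseteq\Gamma_t$ with $S_{t-1}\subseteq\Gamma_{t-1}$. If $G_t$ is not active, both inclusions concern only qubits outside $\Y_t$, where nothing changes. If $G_t$ is active, both say that $(S_t\setminus\Y_t)\cup R_t\subseteq\Gamma_{t-1}$.

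(b) For $t=0$ both sides equal $2^{|T|-n}3^{-n}$. Adding $\Y_t$ to a set $T$ with $|T\cap\Y_t|=j$ multiplies $4^{-|T^c|}$ by $4^{s-j}$, and removing $\Y_t$ multiplies it by $4^{-j}$. By \eqref{eq:p}, the transition probabilities of $T$ weighted by these factors are those of the complementary moves of $T^c$. So both sides obey the same recursion.

(c) Generate the same Markov chain from independent variables $\xi_t$ uniform on $[0,1]$, adding $\Y_t$ when $\xi_t>1-p_j$ and removing it otherwise. Since $p_j$ increases with $j$, the set $\Gamma_t$ is an increasing function of the indicators of $\Gamma_0$ and of $\xi_1,\dots,\xi_t$. Harris's inequality \cite{harris} states that two decreasing events in independent random variables are nonnegatively correlated. This gives (c).

(d) Let $\psi_t=G_t\cdots G_1|\mathbf 0\rangle$ and $s=|\Y_t|$. Apply (a) and the last formula of Lemma~\ref{lem:walk} to the first $t$ blocks and the string $Z_x$. With \eqref{eq:mix}, this gives
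\[
\Pr(x\in\Gamma_t)=\E\langle\psi_t|Z_x|\psi_t\rangle^2=\frac{1}{4^s-1}\,\E\sum_{\tau\ne\Id}\langle\psi_{t-1}|\tau|\psi_{t-1}\rangle^2 .
\]
The sum equals $2^s\Tr\rho^2-1\le2^s-1$, where $\rho$ is the reduced state of $\psi_{t-1}$ on $\Y_t$.
\end{proof}

\subsection{Trigonometric polynomials}

In this paper a \emph{trigonometric polynomial} in $L$ angles is a function
\[
f(\boldsymbol\theta)=\sum_{\omega\in\{-1,0,1\}^L}f_\omega\,e^{2\rmi\omega\cdot\boldsymbol\theta}
\]
with coefficients in a finite-dimensional complex Hilbert space. Operators conjugated by universal blocks have this form. So do their derivatives and their images under fixed linear maps. Expectations below are over independent uniform angles. The first lemma is an elementary inequality of Remez type.

\begin{lemma}\label{lem:remez}
If $f\ne0$, then $\E|f|^{-1/4}\le2^L(\max|f|)^{-1/4}$.
\end{lemma}

\begin{proof}
Let $L=1$. After projecting onto the direction of a largest value, we may assume that $f$ is scalar. Then $|f(\theta)|=c\prod_j|e^{2\rmi\theta}-\rho_je^{2\rmi\phi_j}|$, with at most two factors and $\rho_j\ge0$. Each factor is at most $1+\rho_j$, and its square is
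\[
(1-\rho_j)^2+4\rho_j\sin^2(\theta-\phi_j)\ge(1+\rho_j)^2\sin^2(\theta-\phi_j).
\]
Hence $|f(\theta)|\ge|\sin(\theta-\phi_1)\sin(\theta-\phi_2)|\max|f|$ for some $\phi_1,\phi_2$. The claim follows from the Cauchy--Schwarz inequality and $\E|\sin\theta|^{-1/2}\le\int_0^1x^{-1/2}\,dx=2$.

For general $L$, fix a point where $|f|$ is largest. Replace the random angles one at a time by the coordinates of this point. Each replacement costs at most a factor 2.
\end{proof}

Write $|\omega|$ for the number of nonzero entries of $\omega$. When this number is bounded, the exponential dependence on $L$ can be avoided.

\begin{lemma}\label{lem:lowdeg}
If $f\ne0$ and $f_\omega=0$ whenever $|\omega|>d$, then
\[
\E|f|^{-1/4}\le\big(2(128L)^d\big)^{1/4}(\max|f|)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=8L$, so that $(1+2/\Lambda)^L\le e^{1/4}<4/3$. Choose $\omega$ maximizing $|f_\omega|\Lambda^{|\omega|}$, and let $J$ be the set of its nonzero positions. Then $|J|\le d$, and $|f_\eta|\le|f_\omega|\Lambda^{|\omega|-|\eta|}$ for all $\eta$. Summing over $\eta$ gives $\max|f|\le\frac43\Lambda^d|f_\omega|$.

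Fix the angles outside $J$ arbitrarily. As a function of the angles in $J$, the polynomial has a Fourier coefficient at $\omega$ that collects the $f_\eta$ with $\eta=\omega$ on $J$, each with a phase. The terms with $\eta\ne\omega$ have total norm at most $((1+2/\Lambda)^L-1)|f_\omega|\le\frac13|f_\omega|$. So the maximum of $|f|$ over the angles in $J$ is at least $\frac23|f_\omega|\ge\max|f|/(2\Lambda^d)$. Apply Lemma~\ref{lem:remez} to these angles and use $2^d=(16^d)^{1/4}$.
\end{proof}

\section{Proof of Theorem \ref{thm:cone}}\label{sec:proof1}

Write $A=\supp h$. Since $S_t\subseteq C_t$, blocks outside the cone are never active. We delete them, together with the qubits outside $C_0$, so that $n=m$. A qubit of $A$ keeps all its blocks, and a qubit of $C_0\setminus A$ keeps the multi-qubit block through which it joined the cone. Hence $u$ is unchanged, and the isolated qubits lie in $A$.

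Next we define the future of $G$. Put $B_k=\Y$. For $t>k$, put $B_t=B_{t-1}\cup\Y_t$ if $\Y_t$ meets $B_{t-1}$, and $B_t=B_{t-1}$ otherwise. A block of the second kind is disjoint from $G$ and from all earlier blocks of the first kind. We move the blocks of the second kind in front of $G$, keeping their order, and renumber. This does not change $U$. So we may assume that $\Y_t$ meets $B_{t-1}$ for every $t>k$. The set $B=B_q$ meets $A$, because $G$ is in the cone.

\subsection{Blocks after the commutator}

Let $\mathcal E$ be the event that $R_t$ meets $B_{t-1}$ for every $t>k$. Suppose that $\Y_t$ has $j\ge1$ qubits in $B_{t-1}$ and $e$ qubits outside it. The condition at $t$ has probability
\[
\frac{1-4^{-j}}{1-4^{-j-e}}\ge\left(\frac45\right)^{e}.
\]
Indeed, the left-hand side is 1 for $e=0$, at least $4/5$ for $e=1$, and at least $3/4$ for all $e$. The sets $\Y_t\setminus B_{t-1}$ partition $B\setminus\Y$, and the conditions are independent. Therefore
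\begin{equation}\label{eq:steer}
\Pr(\mathcal E)\ge(4/5)^{|B|-y}.
\end{equation}

On $\mathcal E$, the set $S_t$ meets $B_t$ for every $t\ge k$. This is true for $t=q$, and we descend by induction. If $G_t$ is active, then $S_{t-1}\supseteq R_t$ meets $B_{t-1}$. If it is not, then $S_{t-1}=S_t$ meets $B_t\setminus\Y_t\subseteq B_{t-1}$. Taking $t=k$ shows that $G$ is active on $\mathcal E$.

Let $R=\bigcup_{t>k}(R_t\setminus B_{t-1})$. A qubit of $\Y_t\setminus B_{t-1}$ is not touched by $G_{k+1},\dots,G_{t-1}$, so it lies in $S_k$ only if it lies in $R_t$. Qubits outside $B$ are not touched by any block after $G$. Thus
\begin{equation}\label{eq:Sk}
S_k\subseteq I\cup R,\qquad\text{where } I=\Y\cup(A\setminus B).
\end{equation}
Given that $\tau_t$ is nontrivial on $B_{t-1}$, its letters outside $B_{t-1}$ are independent and uniform in $\{\Id,X,Y,Z\}$. So, given $\mathcal E$, the set $R$ contains each qubit of $B\setminus\Y$ independently with probability $3/4$.

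\subsection{Blocks before the commutator}

Given the Pauli walk, the event $S_0\subseteq\Gamma_0$ has probability $3^{-|S_0|}$. By \eqref{eq:walk}, Proposition~\ref{prop:dual}(a) and \eqref{eq:Sk},
\[
v(h)=\Pr(G\text{ active},\ S_k\subseteq\Gamma_k)\ge\Pr(\mathcal E)\,\Pr(I\cup R\subseteq\Gamma_k\mid\mathcal E).
\]
The set $\Gamma_k$ is independent of $\tau_{k+1},\dots,\tau_q$. Given $\Gamma_k$ and $\mathcal E$, the inclusion $R\subseteq\Gamma_k$ has probability $4^{-|(B\setminus\Y)\setminus\Gamma_k|}\ge4^{-|\Gamma_k^c|}$. Proposition~\ref{prop:dual}(b) now gives
\begin{equation}\label{eq:reflect}
v(h)\ge\Pr(\mathcal E)\,\E\big[4^{-|\Gamma_k^c|}\,\mathbf 1(I\subseteq\Gamma_k)\big]=\Pr(\mathcal E)\,2^{-m}\Pr(\Gamma_k\cap I=\emptyset).
\end{equation}

The set $\Gamma_k$ either contains $\Y$ or misses it. By Proposition~\ref{prop:dual}(d), it misses $\Y$ with probability at least $2^y/(2^y+1)$. The $u$ isolated qubits lie in $A\setminus B$, and $\Gamma_k$ misses each with probability $2/3$. For any other $x\in A\setminus B$, the last multi-qubit block on $x$ precedes $G$. Applying (d) to that block gives $\Pr(x\notin\Gamma_k)\ge4/5$. By Proposition~\ref{prop:dual}(c),
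\[
\Pr(\Gamma_k\cap I=\emptyset)\ge\frac{2^y}{2^y+1}\left(\frac45\right)^{|A\setminus B|-u}\left(\frac23\right)^{u}.
\]
Combining this with \eqref{eq:steer} and \eqref{eq:reflect}, we obtain
\begin{equation}\label{eq:fine}
v(h)\ge\frac{2^{y-m}}{2^y+1}\left(\frac45\right)^{|A\cup B|-y-u}\left(\frac23\right)^{u}.
\end{equation}
Since $|A\cup B|\le m$, this proves \eqref{eq:cone}. Inequality \eqref{eq:cone2} follows from Lemma~\ref{lem:walk} with $K_2=32/15$. The case of equality is given in Section~\ref{sec:stair}. \qed

\section{Proof of Theorem \ref{thm:typical}}\label{sec:proof2}

Counting dimensions shows that a universal block on $s$ qubits has at least $4^s-1$ angles. Hence $b\ge3$ and $|\Y_t|\le b$ for all $t$. Fix a string $h$ with $v(h)>0$ and write $A=\supp h$. We will prove that
\begin{equation}\label{eq:negmom}
\E|D_h|^{-1/4}\le v(h)^{-7b}.
\end{equation}
Part (i) then follows from Markov's inequality.

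The blocks cut the line of each qubit into \emph{wires}. A wire starts at the circuit input or at a block, and ends at a later block or at the circuit output. Paths follow wires in this direction. The wire of a qubit \emph{at time $t$} is the one it occupies after $G_1,\dots,G_t$ have been applied.

A wire \emph{enters} a set of blocks $W$ if it ends in $W$ and does not start in $W$. It \emph{leaves} $W$ if it starts in $W$ and does not end there. Let $r(W)$ be the number of entering wires. Every block has as many outgoing as incoming wires, so $r(W)$ is also the number of leaving wires. Consequently,
\begin{equation}\label{eq:conserve}
r(W')\le r(W)\quad\text{if $W'\subseteq W$ and no wire goes from $W'$ to $W\setminus W'$,}
\end{equation}
because every wire leaving $W'$ then leaves $W$.

\subsection{Choice of a subcircuit}

\begin{proposition}\label{prop:sub}
There is a set of blocks $W$ with $(3/2)^{r(W)}\le1/v(h)$ such that:
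\begin{enumerate}
\item[(a)] the last block on each qubit of $A$ is in $W$;
\item[(b)] each block of $W$ has an incoming wire that starts in $W$ or at the input;
\item[(c)] $G\in W$, and a path within $W$ leads from $G$ to the output of a qubit of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start the Pauli walk from a string $P_q$ that is uniform among all $4^{|A|}$ strings supported in $A$. We couple it to a sequence of sets $T_t$, in the manner of Diaconis and Fill \cite{df}. Put $T_q=A$. At step $t$, let $s=|\Y_t|$ and $j=|T_t\cap\Y_t|$. If $G_t$ is active, put $T_{t-1}=T_t\cup\Y_t$. If it is not, put $T_{t-1}=T_t\cup\Y_t$ with probability $p_j$, and $T_{t-1}=T_t\setminus\Y_t$ otherwise.

Given $T_q,\dots,T_t$, the string $P_t$ is uniform among the strings supported in $T_t$. To see this by induction, note that its substring on $\Y_t$ is independent of the rest and is trivial with probability $4^{-j}$. For each string $\tau$ on $\Y_t$, including $\tau=\Id$, the outcome ``$\Y_t$ is added and the new substring is $\tau$'' therefore has probability $(1-4^{-j})/(4^s-1)$. In the remaining outcome, $\Y_t$ is removed and the substring is trivial. That outcome has probability $\beta=4^{-j}(1-p_j)$.

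Let $M_t$ be the number of qubit additions made on the way from $T_q$ to $T_t$, counted with multiplicity. Given $T_q,\dots,T_t$, step $t$ multiplies $(3/2)^{M_t}2^{-|T_t|}$ on average by
\[
(1-\beta)(3/4)^{s-j}+2^j\beta .
\]
This factor is at most 1:
\begin{itemize}
\item for $j=0$ and for $j=s$ it equals 1;
\item for $2\le j<s$ it is at most $3/4+2^{-j}$;
\item for $j=1$ and $s=2$ we have $\beta=1/5$, and it equals 1;
\item for $j=1$ and $s\ge3$ we have $\beta\le1/4$, and it is at most $59/64$.
\end{itemize}
Given all the sets $T_t$, the string $P_0$ is diagonal with probability $2^{-|T_0|}$. Hence
\[
\E\big[(3/2)^{M_0}\,\mathbf 1(P_0\text{ diagonal})\big]\le2^{-|A|}.
\]
By \eqref{eq:walk}, the event that $S_q=A$, $G$ is active and $P_0$ is diagonal has probability $(3/4)^{|A|}v(h)$. So some outcome in this event satisfies $(3/2)^{M_0+|A|}\le1/v(h)$. Fix such an outcome.

Let $W_0$ consist of the blocks $G_t$ with $\Y_t\subseteq T_{t-1}$. It contains all active blocks. Consider a wire on a qubit $x$ that starts at $G_t\in W_0$. If $x\in T_t$, the wire ends in $W_0$ or at the output of a qubit of $A$. If $x\notin T_t$, then $x$ is added at step $t$ and counted in $M_0$. Thus $r(W_0)\le|A|+M_0$.

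Let $W$ consist of the blocks that can be reached from the input by a path within $W_0$. Then (b) holds, and $r(W)\le r(W_0)$ by \eqref{eq:conserve}. An active block has an incoming and an outgoing wire on which the walk is nontrivial, and any block at the other end of such a wire is active. So every active block lies on a path of active blocks from the input to an output in $A$, and in particular belongs to $W$. Since $G$ and the last blocks on the qubits of $A$ are active, (a) and (c) follow.
\end{proof}

Fix this set $W$ and write $r=r(W)$.

\subsection{Elimination of the other blocks}

Let $\partial W$ be the set of blocks outside $W$ that have a wire into $W$. It has at most $r$ elements. Let $\bar D$ be the average of $D_h$ when the blocks of $\partial W$ are replaced by independent Haar-random unitaries and all other angles are held fixed. By universality, $|\bar D|$ is at most the maximum of $|D_h|$ over the angles of $\partial W$. Lemma~\ref{lem:remez} gives
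\begin{equation}\label{eq:cut}
\E|D_h|^{-1/4}\le2^{br}\,\E|\bar D|^{-1/4}.
\end{equation}

We compute $\bar D$ in the Heisenberg picture. An averaged block acts as the normalized partial trace on its qubits. By induction, the evolved operator is nontrivial only on wires that end in $W$ or at an output in $A$. By property (a), a block outside $W\cup\partial W$ has no such outgoing wire, so it acts trivially.

A wire entering $W$ is eventually contracted with $|0\rangle\langle0|$ if it starts at the input, and with $\Id/2$ if it starts in $\partial W$. Nothing else acts on that wire, so we may contract it right after conjugating by the block where it ends. For $G_t\in W$, let $\langle\cdot\rangle_t$ denote this contraction on those incoming wires of $G_t$ that enter $W$, with identities left in their place. Put
\[
\mathcal L_t(O)=\langle G_t^\dagger OG_t\rangle_t .
\]
Start from $O_q=h$. Put $O_{t-1}=O_t$ for $G_t\notin W$, and $O_{t-1}=\mathcal L_t(O_t)$ for $G_t\in W$ with $t\ne k$. Let $O_{k-1}$ be the tuple of derivatives of $\mathcal L_k(O_k)$ with respect to the angles that define $D_h$; subsequent maps act on each component. Then $O_0=\bar D\,\Id$. Moreover, $O_t$ is trivial on every qubit whose wire at time $t$ does not start in $W$.

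\subsection{Propagation through the subcircuit}

Let $W^+$ consist of $G$ and the blocks that can be reached from it within $W$. By \eqref{eq:conserve}, $r(W^+)\le r$. For $t\ge k$, let $\mathcal F_t$ be the set of qubits whose wire at time $t$ starts in $W^+$, so that $\mathcal F_k=\Y$. Let $\Pi_t$ be the orthogonal projection onto the span of the strings whose support meets $\mathcal F_t$. For $t<k$, let $\Pi_t$ be the identity map. We follow the norm
\[
\nu_t=\|\Pi_tO_t\| .
\]
It depends only on the angles of $G_{t+1},\dots,G_q$. We have $\nu_q=1$ by property (c), and $\nu_0=|\bar D|$.

Call a block \emph{exposed} if one of its incoming wires enters $W$ or enters $W^+$. There are at most $2r$ exposed blocks, and $G$ is one of them.

\begin{proposition}\label{prop:step}
If $G_t$ is not exposed, then $\nu_{t-1}=\nu_t$. If $G_t$ is exposed, then the maximum of $\nu_{t-1}$ over the angles of $G_t$ is at least $4^{-b}\nu_t$.
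\end{proposition}

\begin{proof}
If $G_t\notin W$, then $O_{t-1}=O_t$ is trivial on $\Y_t$. For $t>k$, the sets $\mathcal F_t$ and $\mathcal F_{t-1}$ agree outside $\Y_t$. So the norm is unchanged. If $G_t\in W$ is not exposed, then $\mathcal L_t$ is a unitary conjugation, which settles the case $t<k$. For $t>k$ we have $\mathcal F_{t-1}=\mathcal F_t$, and this set either contains $\Y_t$ or is disjoint from it. In both cases the conjugation commutes with $\Pi_t$.

Now let $G_t$ be exposed. Put $s=|\Y_t|$ and expand $O_t=\sum_\sigma\sigma\otimes O_\sigma$ in strings $\sigma$ on $\Y_t$. By universality, a maximum over the angles is at least the average over a Haar-random block.

Suppose first that $t\ne k$. By \eqref{eq:mix},
\begin{equation}\label{eq:avg}
\E_{\mathrm{Haar}}\,\nu_{t-1}^2=\|\Pi_{t-1}(\Id\otimes O_{\Id})\|^2+\frac1{4^s-1}\sum_{\sigma\ne\Id}\sum_{\tau\ne\Id}\|\Pi_{t-1}(\langle\tau\rangle_t\otimes O_\sigma)\|^2 .
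\end{equation}
The first term equals $\|\Pi_t(\Id\otimes O_{\Id})\|^2$. In the sum we keep only $\tau=Z_x$, for a qubit $x\in\Y_t$ chosen as follows.
\begin{itemize}
\item If $G_t\in W^+$, choose $x$ whose incoming wire starts in $W^+$. Then $\langle Z_x\rangle_t=Z_x$, $x\in\mathcal F_{t-1}$ and $\Y_t\subseteq\mathcal F_t$.
\item If $G_t\notin W^+$, choose $x$ by property (b). Then $\langle Z_x\rangle_t$ is $Z_x$ or $\Id$, and $\Pi_{t-1}=\Pi_t$ acts on the factor $O_\sigma$ alone.
\end{itemize}
In both cases $\|\Pi_{t-1}(\langle Z_x\rangle_t\otimes O_\sigma)\|=\|\Pi_t(\sigma\otimes O_\sigma)\|$ for $\sigma\ne\Id$. So \eqref{eq:avg} is at least $4^{-s}\nu_t^2$, and $\max\nu_{t-1}\ge2^{-s}\nu_t$.

Suppose next that $t=k$, so that $\nu_k^2=\sum_{\sigma\ne\Id}\|O_\sigma\|^2$. Keeping $\tau=Z_x$, with $x$ chosen by property (b), we get
\[
\Delta:=\frac1{4^s-1}\sum_{\sigma\ne\Id}\sum_{\tau\ne\Id}\|\langle\tau\rangle_k\otimes O_\sigma\|^2\ge4^{-s}\nu_k^2 .
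\]
If $D_h$ is a single derivative, average over Haar-random $G_A$ and $G_B$. As in Lemma~\ref{lem:walk}, the mean of $\nu_{k-1}^2$ is $K_y\Delta\ge\Delta$.

If $D_h$ is the vector of all derivatives in $G$, note that $\Delta$ is the mean squared distance of $\mathcal L_k(O_k)$ from its Haar mean $\Id\otimes O_{\Id}$. So two values of $\mathcal L_k(O_k)$ are at distance at least $2^{-s}\nu_k$. This function has period $\pi$ in each angle. The two values are therefore taken at the ends of a segment of length at most $\pi\sqrt b/2\le b$. Its derivative in any unit direction has norm at most $\nu_{k-1}$, so $\nu_{k-1}\ge2^{-s}\nu_k/b$ somewhere on the segment.

In every case $\max\nu_{t-1}\ge2^{-s}\nu_t/b\ge4^{-b}\nu_t$.
\end{proof}

The quantity $\Pi_{t-1}O_{t-1}$ is a trigonometric polynomial in the angles of $G_t$. For an exposed block, Lemma~\ref{lem:remez} and Proposition~\ref{prop:step} give
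\[
\E\big[\nu_{t-1}^{-1/4}\,\big|\,\text{angles of }G_{t+1},\dots,G_q\big]\le2^{3b/2}\,\nu_t^{-1/4}.
\]
The other blocks leave $\nu_t$ unchanged. Hence $\E|\bar D|^{-1/4}\le2^{3br}$. With \eqref{eq:cut}, Proposition~\ref{prop:sub} and $2^4<(3/2)^7$, we obtain
\[
\E|D_h|^{-1/4}\le2^{4br}\le(3/2)^{7br}\le v(h)^{-7b}.
\]
This proves \eqref{eq:negmom} and part (i).

\subsection{Local Hamiltonians}

It remains to rule out cancellation between the terms of $H$. Call the $2n$ angles of the last two rotations on each qubit the \emph{final} angles. Up to phases,
\[
Z\,e^{-\rmi\phi Z}e^{-\rmi\phi'Y}=e^{-\rmi(\phi+\pi/2)Z}e^{-\rmi\phi'Y},\qquad
Y\,e^{-\rmi\phi Z}e^{-\rmi\phi'Y}=e^{\rmi\phi Z}e^{-\rmi(\phi'+\pi/2)Y}.
\]
So for each Pauli string $Q$ there is a map $\boldsymbol\theta\mapsto\boldsymbol\theta^Q$, made of shifts and sign changes of the final angles, such that $U(\boldsymbol\theta^Q)$ equals $QU(\boldsymbol\theta)$ up to a phase. Its Jacobian is diagonal with entries $\pm1$, so $|D_{QHQ}(\boldsymbol\theta)|=|D_H(\boldsymbol\theta^Q)|$.

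Let $\chi_i(Q)=1$ if $Q$ commutes with $h_i$, and $\chi_i(Q)=-1$ otherwise. Orthogonality of these characters gives $c_ih_i=4^{-n}\sum_Q\chi_i(Q)\,QHQ$. Therefore, for every $i$ and $\boldsymbol\theta$,
\begin{equation}\label{eq:twirl}
|c_i|\,|D_{h_i}(\boldsymbol\theta)|\le\max_Q|D_H(\boldsymbol\theta^Q)|\le\max_{\text{final angles}}|D_H| .
\end{equation}

Fix all angles except the final ones. Each $D_{h_j}$ depends only on the final angles on $\supp h_j$, of which there are at most $2\kappa$. So Lemma~\ref{lem:lowdeg} applies to $D_H$ with $L=2n$ and $d=2\kappa$. Insert \eqref{eq:twirl}, average over $\boldsymbol\theta$ and use \eqref{eq:negmom}. For every $i$ with $c_iv(h_i)\ne0$, this gives
\[
\E|D_H|^{-1/4}\le\big(2(256n)^{2\kappa}\big)^{1/4}\,|c_i|^{-1/4}\,v(h_i)^{-7b}.
\]
Markov's inequality for the best $i$ proves part (ii). \qed

\section{Examples}\label{sec:examples}

\subsection{Staircase circuits}\label{sec:stair}

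Let $G$ be the first block and act on qubits $1,\dots,y$. Follow it by two-qubit blocks on $(y,y+1),\dots,(m-u-1,m-u)$, in this order. Give each of the remaining $u$ qubits a one-qubit block, and let $h=Z_{m-u}Z_{m-u+1}\cdots Z_m$. The cone has width $m$ and contains $u$ isolated qubits.

We evaluate the probability in \eqref{eq:walk}. The block on $(x,x+1)$ must draw a string that is nontrivial on $x$ and diagonal on $x+1$. This holds for 6 of the 15 strings. The block $G$ must draw a diagonal string, which has probability $1/(2^y+1)$. Each isolated qubit contributes $1/3$. So \eqref{eq:cone} is an equality.

Inserting one-qubit blocks does not change the supports along the walk. Equality therefore also holds among the layered circuits of Theorem~\ref{thm:ub}, at every sufficiently large depth.

\subsection{Limits of Theorem \ref{thm:typical}}

\emph{The 2-design property is not enough.} Draw all unitaries of the 2-design model uniformly from the Clifford groups. For fixed Clifford gates, $\partial_aE_h$ is either zero or equal to $\pm2\cos(2\theta_a)\langle P\rangle\pm2\sin(2\theta_a)\langle P'\rangle$, with expectations in $|\mathbf 0\rangle$ of two anticommuting strings. At most one of these strings is diagonal, so the mean square over a uniform $\theta_a$ is 0 or 2. Hence the derivative vanishes identically with probability $1-K_yv(h)/2$. This tends to one when $v(h)$ decays polynomially.

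\emph{A power of the variance is necessary.} Give each qubit a single Haar-random one-qubit block, let $G$ act on qubit 1, and let $h=Z^{\otimes n}$. Then $v(h)=3^{-n}$. The expectations $\langle Z_x\rangle$ are independent and uniform on $[-1,1]$. By the law of large numbers, typically $|\partial_aE_h|=e^{-n+o(n)}$. This is exponentially smaller than the standard deviation, which is of order $3^{-n/2}$.

\emph{Locality is necessary in part (ii).} In the same circuit, let $H=Z_1\prod_{x\ge2}(\Id+Z_x)$. It contains $Z_1$ with coefficient 1, and $v(Z_1)=1/3$. But $\E\ln(1+\langle Z_x\rangle)=\ln2-1$, so typically $|\partial_aE_H|=(2/e)^{n+o(n)}$.

\section{Conclusions and future work}\label{sec:concl}

In the worst case, each qubit of a causal cone that takes part in an entangling block reduces the gradient variance by a factor $2/5$, and depth causes no further loss. By \eqref{eq:fine}, the factor improves to $1/2$ for qubits that are neither measured nor in the future of the differentiated block. For local Hamiltonians, an inverse polynomial variance in the 2-design model guarantees an inverse polynomial gradient at almost every starting point of the corresponding circuit of universal blocks.

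The exponent $28b$ in Theorem~\ref{thm:typical} is large, and we have not tried to optimize it. It would be useful to know the best exponent for Haar-random two-qubit blocks. Two further questions are whether the theorem extends to non-universal blocks with a single entangling gate, and whether the gradient remains large along the trajectory of an optimizer.

\end{document}
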